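# A SHORT PROOF OF WAHBA'S ERROR BOUND FOR THE VARIABLE KNOT SPLINE DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wahba's variable knot density estimate is the derivative of a cubic spline that interpolates the sample c.d.f. at every $k$th order statistic. A short, self-contained proof of her bound on its mean square error at a point is given. The setting is hers: the density lies in a Sobolev ball on $[0,1]$, it is bounded below (only near the point, in the case of one derivative), and its two end values are known. We take $3\le k\ll n$. The main step is to control the spline through its slopes at the knots. This reduces the variance to a question about uniform spacings, which exchangeability settles. The stated constants are recovered, and the variance constant no longer depends on the lower bound for the density.

## 1. Introduction and Summary

This note gives a simpler proof of the main theorem of Wahba's report [8]. The estimate $\hat f_n$ studied there is a version of the histospline of Boneva, Kendall and Stefanov [3], with a knot at every $k$th order statistic of a sample of size $n$, where $k\ll n$. Equally spaced knots are treated in [9].

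Write $W_p^{(m)}(M)$ for the set of functions on $[0,1]$ with $f,\dots,f^{(m-1)}$ absolutely continuous and $\|f^{(m)}\|_p\le M$, and put
$$q=2m-2/p .$$
Let $f\in W_p^{(m)}(M)$ be a density on $[0,1]$ with $f\le\Lambda$. Fix $x\in[0,1]$ and $\lambda,\epsilon>0$. We consider two cases:

**(H1)** $m=1$, $p=2$, and $f(y)\ge\lambda$ for $|y-x|\le\epsilon$.

**(H2)** $m=2$ or $3$, $1\le p\le2$, and $f\ge\lambda$ on $[0,1]$.

The theorem of [8] covers these cases, except for $(m,p)=(2,1)$. It is stated under the standing assumption of Section 3 of that report, that $f(0)$ and $f(1)$ are known. It asserts that
$$E\big(f(x)-\hat f_n(x)\big)^2\le AM^2\Big(\frac kn\Big)^{q}\Big(1+I_m+O\Big(\frac1k\Big)\Big)+\frac Bk\Big(1+O\Big(\frac k{n+2}\Big)\Big).\tag{1.1}$$
Here
$$A=\frac2{3\lambda},\quad \frac{2\cdot2^{2/p}}{9\lambda^q},\quad \frac{2\cdot2^{2/p}}{3\lambda^q}\quad\text{for } m=1,2,3,\qquad B=1250\sqrt3\,\frac{\Lambda^4}{\lambda^2},\tag{1.2}$$
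and, for any fixed $s>1$,
$$I_1=0,\qquad I_2=I_3=2^{1/s-2/p}\Big[\frac{n+1}{k^{1+1/(s+1)}}\Big]^{1+1/s}.\tag{1.3}$$

We prove (1.1) with these constants. The proof also covers $(m,p)=(2,1)$, and it replaces the whole second term by the smaller quantity $1296\Lambda^2/k$.

The proof in [8] draws on five spline lemmas from the report version of [9] and two order statistic lemmas from [7]. Its variance bound contains ratios of distances between knots, which are separated by Hölder's inequality using inverse moments of order 16. Its bias bound needs a further lemma on integrals of $|f^{(m)}|^p$ between order statistics.

Three changes remove most of this work.

1. We use the equations for the slopes of the spline. Their coefficients are convex weights, so no ratios of knot distances need to be estimated.
2. The variance term then involves only uniform spacings near $x$. We handle these by interchanging two spacings. This also accounts for the randomness of the index of the interval containing $x$.
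3. For $m\ge2$ we bound the bias by the longest interval between knots, so no random integrals need to be averaged.

The splitting into bias and variance, the form of Lemma 1, and the idea of bounding the variance term by a geometrically weighted sum are taken from [8]. The projection property and the slope equations of cubic splines are classical [1]. Diagonal dominance as a tool for spline error bounds appears in Sharma and Meir [6], and geometric decay goes back to Birkhoff and de Boor [2]; see also [4]. We prove the forms that we need. We know of no proof of (1.1) other than Wahba's. We have not been able to consult her later article [10] on this estimate, so all comparisons are with [8].

Section 2 defines the estimate, and Section 3 contains the proof.

## 2. Definition of the Estimate

As in [8], suppose that $n+1=(\ell+1)k$ for positive integers $\ell$ and $k$. Let $t_1<\dots<t_n$ be the ordered sample, and put
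$$h=\frac k{n+1},\qquad \tau_0=0,\quad \tau_j=t_{jk}\ \ (1\le j\le\ell),\quad \tau_{\ell+1}=1,\qquad \Delta_j=\tau_{j+1}-\tau_j .$$
A *spline* will mean a $C^2$ function on $[0,1]$ that is a polynomial of degree at most three on each $[\tau_j,\tau_{j+1}]$. There is exactly one spline with given values at $\tau_0,\dots,\tau_{\ell+1}$ and given slopes at $0$ and $1$; see [1].

Let $\hat F_n$ be the spline with
$$\hat F_n(\tau_j)=jh\quad(0\le j\le\ell+1),\qquad \hat F_n'(0)=f(0),\qquad \hat F_n'(1)=f(1).$$
The density estimate is $\hat f_n=\hat F_n'$. It is exact at $0$ and $1$, so we assume that $0<x<1$. Let $i$ be the random index for which $\tau_i\le x<\tau_{i+1}$.

Let $F$ be the c.d.f. of $f$, and put
$$T_j=F(\tau_j),\qquad U_j=T_{j+1}-T_j,\qquad V_j=U_j/h .$$
The points $F(t_1),\dots,F(t_n)$ form an ordered uniform sample. We use two standard facts about such a sample (see [5]).

**(U1)** The variables $U_0,\dots,U_\ell$ are exchangeable, and each has the Beta$(k,n+1-k)$ distribution.

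**(U2)** Given $U_\ell=w$, the $\ell k-1$ sample points below $T_\ell=1-w$ form an ordered uniform sample from $[0,1-w]$.

We write $V$ for a variable with the common distribution of the $V_j$. Thus $EV=1$. Sums and maxima over $j$ include only indices for which the terms are defined.

## 3. Bounds for the Mean Square Error

Let $\tilde F$ be the spline that agrees with $F$ at every $\tau_j$ and has end slopes $f(0)$ and $f(1)$. Put $e=F-\tilde F$ and $S=\tilde F-\hat F_n$. Then $f-\hat f_n=e'+S'$, and so
$$E\big(f(x)-\hat f_n(x)\big)^2\le\tfrac32\,E\,e'(x)^2+3\,E\,S'(x)^2 .\tag{3.1}$$
Lemmas 1 and 2 bound the bias term $e'(x)^2$ and the variance term $S'(x)^2$ for fixed knots.

**Lemma 1.**

i) Under (H1), $\ e'(x)^2\le\frac13M^2\Delta_i$.

ii) Under (H2), $\ e'(x)^2\le\frac7{36}M^2\max_j\Delta_j^{\,q}$.

*Proof.* Since $e$ vanishes at the knots, integration by parts gives
$$\Delta_i\,e'(x)=\int_{\tau_i}^x(y-\tau_i)\,e''(y)\,dy-\int_x^{\tau_{i+1}}(\tau_{i+1}-y)\,e''(y)\,dy .$$
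By the Cauchy–Schwarz inequality, $e'(x)^2\le\frac13\Delta_i\|e''\|_2^2$.

Let $\varphi$ be continuous, and linear between knots. Then $\int e''\varphi=-\int e'\varphi'=0$, because $e'(0)=e'(1)=0$ and $e'$ integrates to zero between consecutive knots. Hence $\tilde F''$ is the orthogonal projection of $f'$ onto the space of such $\varphi$. For each of them, therefore,
$$e'(x)^2\le\tfrac13\Delta_i\,\|f'-\varphi\|_2^2 .\tag{3.2}$$
Taking $\varphi=0$ proves i).

For ii), let $\varphi$ interpolate $f'$ at the knots. For $y=\tau_j+\theta\Delta_j$ with $0\le\theta\le1$, and for any constant $c$,
$$f'(y)-\varphi(y)=(1-\theta)\int_{\tau_j}^y(f''-c)-\theta\int_y^{\tau_{j+1}}(f''-c).$$
Take $c=0$ if $m=2$, and $c=f''(\tau_j)$ if $m=3$. Let $M_j$ be the $\mathcal L_p$ norm of $f^{(m)}$ on $[\tau_j,\tau_{j+1}]$. Then
$$|f'(y)-\varphi(y)|\le\max(\theta,1-\theta)\,\Delta_j^{m-2}\int_{\tau_j}^{\tau_{j+1}}|f^{(m)}|\le\max(\theta,1-\theta)\,\Delta_j^{m-1-1/p}M_j .$$
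Since $\int_0^1\max(\theta,1-\theta)^2\,d\theta=\frac7{12}$, we get $\|f'-\varphi\|_2^2\le\frac7{12}\sum_j\Delta_j^{q-1}M_j^2$. As $p\le2$, we have $\sum_jM_j^2\le(\sum_jM_j^p)^{2/p}\le M^2$. Now ii) follows from (3.2). ∎

**Lemma 2.**
$$S'(x)^2\le9\Lambda^2\sum_{r=1}^\infty2^{-r}\sum_{|j-i|\le r}\Big(1-\frac1{V_j}\Big)^2 .$$

*Proof.* Put $\sigma_j=S'(\tau_j)$, so that $\sigma_0=\sigma_{\ell+1}=0$. The mean of $S'$ on $[\tau_j,\tau_{j+1}]$ is $d_j=(U_j-h)/\Delta_j$. Since $U_j\le\Lambda\Delta_j$,
$$|d_j|\le\Lambda\,|1-1/V_j| .\tag{3.3}$$
A quadratic on an interval is determined by its end values and its mean, so
$$S'(\tau_j+\theta\Delta_j)=(1-\theta)(1-3\theta)\,\sigma_j+\theta(3\theta-2)\,\sigma_{j+1}+2\theta(1-\theta)\cdot3d_j .\tag{3.4}$$
The sum of the absolute values of the coefficients of $\sigma_j$, $\sigma_{j+1}$ and $3d_j$ is symmetric about $\theta=\frac12$. It equals $1-2\theta^2$ on $[0,\frac13]$ and $8\theta(1-\theta)-1$ on $[\frac13,\frac12]$, so it never exceeds $1$. Thus
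$$|S'(x)|\le\max\big(|\sigma_i|,\,|\sigma_{i+1}|,\,3|d_i|\big).\tag{3.5}$$

By (3.4), continuity of $S''$ at $\tau_j$, for $1\le j\le \ell$, says that
$$2\sigma_j=\alpha_j(3d_{j-1}-\sigma_{j-1})+(1-\alpha_j)(3d_j-\sigma_{j+1}),\qquad \alpha_j=\frac{\Delta_j}{\Delta_{j-1}+\Delta_j}.\tag{3.6}$$
Let
$$K_r=\max_{i-r\le j\le i+1+r}|\sigma_j|,\qquad H_r=\max_{|j-i|\le r}|d_j| .$$
Since $0<\alpha_j<1$, equation (3.6) gives $2K_r\le3H_{r+1}+K_{r+1}$. The sequence $K_r$ is bounded, so iteration gives $K_0\le3\sum_{r\ge1}2^{-r}H_r$. The right side is also at least $3|d_i|$, so by (3.5) it bounds $|S'(x)|$. By convexity, $S'(x)^2\le9\sum_{r\ge1}2^{-r}H_r^2$, and (3.3) completes the proof. ∎

To take expectations we must allow for the dependence of $i$ on the sample. The next lemma does this. Its last term reflects the familiar length bias of an interval that covers a given point.

**Lemma 3.** For every measurable $g\ge0$ and every integer $r\ge0$,
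$$E\sum_{|j-i|\le r}g(V_j)\le(2r+2)\,E\,g(V)+2\,E\,Vg(V).$$

*Proof.* Let $u=F(x)$. Under either (H1) or (H2) we have $0<u<1$. Up to a null set, the event $\{i=j\}$ is $\{T_j\le u<T_{j+1}\}$.

First fix $a\ge1$. If $j+a\le\ell$, interchanging $U_{j+a}$ and $U_\ell$ changes neither $T_j$ nor $T_{j+1}$. By (U1),
$$E[g(V_{i+a});\ i+a\le\ell]=\sum_{j\le\ell-a}E[g(V_\ell);\ i=j]\le E\,g(V).$$
Interchanging $U_{j-a}$ and $U_0$ shows in the same way that $E[g(V_{i-a});\ i\ge a]\le E\,g(V)$. So the terms with $j\ne i$ contribute at most $2r\,E\,g(V)$.

For the remaining term, interchange $U_j$ and $U_\ell$, which does not change $T_j$. This gives
$$E\,g(V_i)=\sum_{j=0}^{\ell}E[g(V_\ell);\ T_j\le u<T_j+U_\ell]=E[\nu\,g(V_\ell)],$$
where $\nu$ is the number of $T_0,\dots,T_\ell$ in the interval $J=(u-U_\ell,\,u]$.

Let $N$ count the points of the uniform sample that lie in $J$ and below $T_\ell$. Counting those between the first and last $T_j$ in $J$ gives $N\ge(\nu-1)k-1$, so $\nu\le2+N/k$. By (U2),
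$$E[N\mid U_\ell=w]\le n\min\Big(1,\frac w{1-w}\Big)\le2nw .$$
Hence $E[\nu\mid U_\ell]\le2+2V_\ell$, and $E\,g(V_i)\le2E\,g(V)+2E\,Vg(V)$. ∎

We apply Lemma 3 to two functions, $(1-1/v)^2$ and $G(v)=(v^3-1)^2$.

**Lemma 4.** Let $k\ge3$.

i) $\ E(1-1/V)^2\le\dfrac{15}{2k}$ and $\ E\,V(1-1/V)^2\le\dfrac3{2k}$.

ii) $\ E\,G(V)$ and $E\,VG(V)$ are $O(1/k)$, with absolute constants.

*Proof.* The moments of the Beta distribution give
$$\mu:=EV^{-1}=\frac{n}{n+1}\cdot\frac{k}{k-1}\in\Big[1,\frac k{k-1}\Big],\qquad EV^{-2}=\mu^2\,\frac{n-1}{n}\cdot\frac{k-1}{k-2}.$$
Hence $E\,V(1-1/V)^2=\mu-1\le3/(2k)$. Also, since $\mu\le\frac32$ and $k-2\ge k/3$,
$$E(1-1/V)^2\le(\mu-1)^2+\frac{\mu^2}{k-2}\le\frac3{4k}+\frac{27}{4k}.$$

For integers $1\le b\le7$, the moment
$$EV^b=\prod_{a=0}^{b-1}\frac{1+a/k}{1+a/(n+1)}$$
lies between $1$ and $(1+6/k)^6$. Expanding $G(V)$ and $VG(V)$ proves ii). ∎

From now on let $k\ge3$. For the variance term, Lemmas 2, 3 and 4 i) give
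$$E\,S'(x)^2\le9\Lambda^2\sum_{r\ge1}2^{-r}\,\frac{15r+18}k=\frac{432\,\Lambda^2}k .\tag{3.7}$$

For the bias term, note that $1\le q\le5$. Apply the inequality $(1+z)^2\le\frac43+4z^2$ with $z=v^3-1$ to get
$$v^q\le\max(1,v^6)\le\tfrac43+4G(v),\qquad v\ge0 .\tag{3.8}$$

Under (H2) we have $\Delta_j\le hV_j/\lambda$ for every $j$. By (3.8) and Lemma 4 ii),
$$E\max_j\Delta_j^{\,q}\le\Big(\frac h\lambda\Big)^q\Big(\frac43+4(\ell+1)E\,G(V)\Big)=\frac43\Big(\frac h\lambda\Big)^q\Big(1+O\Big(\frac{n+1}{k^2}\Big)\Big).\tag{3.9}$$

Under (H1), suppose that $h\le\lambda\epsilon/2$. This holds for all large $n$ when $k/n\to0$, and it is the only use we make of the condition $k\ll n$ of [8].

- If $U_i<\lambda\epsilon$, then $[\tau_i,\tau_{i+1}]$ contains $x$ but neither of $x\pm\epsilon$. So $f\ge\lambda$ on this interval, and $\Delta_i\le hV_i/\lambda$.
- If $U_i\ge\lambda\epsilon$, then $V_i\ge2$, and so $\Delta_i\le1\le hV_i/(\lambda\epsilon)\le hG(V_i)/(\lambda\epsilon)$.

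By (3.8), Lemma 3 with $r=0$, and Lemma 4 ii),
$$E\Delta_i\le\frac h\lambda\Big(\frac43+\Big(4+\frac1\epsilon\Big)E\,G(V_i)\Big)=\frac43\cdot\frac h\lambda\Big(1+O\Big(\frac1k\Big)\Big).\tag{3.10}$$

These bounds give the main result.

**Theorem.** Let $f\in W_p^{(m)}(M)$ be a density on $[0,1]$ that satisfies $f\le\Lambda$ and either (H1) or (H2). Let $\hat f_n$ be the estimate of Section 2, with $f(0)$ and $f(1)$ known and $k\ge3$. Under (H1), suppose also that $k/(n+1)\le\lambda\epsilon/2$. Put $\rho_1=1/k$ and $\rho_2=\rho_3=(n+1)/k^2$. Then
$$E\big(f(x)-\hat f_n(x)\big)^2\le AM^2\Big(\frac k{n+1}\Big)^q(1+C\rho_m)+\frac{1296\,\Lambda^2}k ,\tag{3.11}$$
where $C$ depends only on $\epsilon$ if $m=1$ and is an absolute constant otherwise. In particular, (1.1) holds for every $s>1$, with $A$, $B$ and $I_m$ given by (1.2) and (1.3).

*Proof.* Insert Lemma 1, (3.7), and either (3.9) or (3.10) into (3.1). For $m=1$ the coefficient of $M^2h^q$ is $\frac32\cdot\frac13\cdot\frac43\lambda^{-1}=A$. For $m=2,3$ it is
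$$\tfrac32\cdot\tfrac7{36}\cdot\tfrac43\,\lambda^{-q}=\tfrac7{18}\lambda^{-q}<\tfrac49\lambda^{-q}\le A .$$
This proves (3.11).

It remains to compare (3.11) with (1.1). Since $\lambda\le\Lambda$, we have $1296\Lambda^2<B$, which settles the case $m=1$. For $m=2,3$, put $L=(n+1)/k$. Then $\rho_m=L/k$, and
$$I_m=2^{1/s-2/p}L^{1+1/s}k^{-1/s}\ge\tfrac14L^{1/s}\rho_m .$$
If $L\ge(4C)^s$, then $C\rho_m\le I_m$. Otherwise $C\rho_m\le C(4C)^s/k$. In both cases $C\rho_m\le I_m+O(1/k)$. ∎

The leading part $AM^2(k/n)^q+B/k$ of (1.1) is smallest at the value chosen in [8],
$$k^*=\Big(\frac B{qAM^2}\Big)^{1/(q+1)}n^{q/(q+1)} .$$
If $k/k^*\to1$, then $k/n\to0$. Also $\rho_m\to0$, because $k\to\infty$ and $q\ge2$ under (H2). Substitution in (3.11) gives the following.

**Corollary.** Let $f$ and $\hat f_n$ be as in the Theorem, with $M>0$, and let $n\to\infty$ with $k/k^*\to1$. Then
$$E\big(f(x)-\hat f_n(x)\big)^2\le D\,n^{-q/(q+1)}(1+o(1)),\qquad D=\frac{q+1}{q^{q/(q+1)}}\,(M^2AB^q)^{1/(q+1)} .$$

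The corollary in [8] prints the denominator of $D$ as $q^q$. This appears to be a misprint, since substituting $k^*$ in (1.1) gives the value above, and we claim only this value. Similarly, for $m=3$ we have followed the range $p\le2$ of the theorem and proof in [8], although its introduction mentions $p\le3$.

**Remark.** Suppose that $f(0)$ and $f(1)$ are replaced by estimates. Then $\hat F_n$ changes by a spline that vanishes at all knots. By (3.6) with every $d_j=0$, the largest absolute slope of this spline at a knot occurs at $0$ or $1$. By (3.5), $\hat f_n(x)$ therefore changes by at most the larger of the two end errors. So the rate in the Corollary persists whenever the end estimates have mean square error $O(n^{-q/(q+1)})$. We do not analyze the particular end estimates proposed in [8], whose treatment is also omitted there.
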